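\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath,amsfonts,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Cc}{\mathcal{C}}

\begin{document}

\title{\bf Critical Sample Sizes and the Choice of the Empty Cell Penalty for Minimum $S$-Divergence Estimators in Large Contingency Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many observations the minimum $S$-divergence estimators need in a large contingency table, and how far an empty cell penalty reduces this number. We take tuning parameters $\lambda<0$ and $0\le\alpha<1$, and samples of size $e^{Rd+o(d)}$ from a non-uniform member of a log-linear model for $d$ variables. The parameters are bounded and the normalized Fisher information is bounded above and below. For every constant penalty we find the exact rate $R$ at which the estimator becomes locally consistent. For the ordinary minimum Hellinger distance estimator this rate is the entropy per variable, and in an explicit range below it the estimator converges to a multiple of the true parameter. Any smaller constant weight on the empty cells lowers its critical sample size by an exponential factor. An explicit penalty whose weight grows with the sample size gains a further exponential factor, and it is the only penalty of power form that works throughout the new range. Above a somewhat larger rate this last estimator is globally consistent, even under any fixed proportion of contamination that is more diffuse than the true distribution in a precise sense.
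\end{abstract}

\section{Introduction}

Density based minimum divergence methods are attractive in discrete models because they resist outliers at little or no asymptotic cost \citep{Simpson1987,Lindsay1994,Basu2011}. The $S$-divergence family of \cite{GhoshEtAl2017} contains many of them, including the power divergences of \cite{CR1984} and the density power divergences of \cite{Basu1998}. Its robust members, however, can perform poorly on clean data when the sample is small compared with the number of cells. The difficulty comes from the inliers, and above all from the empty cells.

The usual remedy is to change the weight given to the empty cells \citep{HB1994,BB1998,Mandal2010}. \cite{GB2017} extended this remedy to the whole $S$-divergence family. In their Poisson simulations the best weight $h$ was almost always below the natural one. They left two matters for further research: an automatic choice of $h$, and the role of a second parameter $\beta$, which changes the power of the model probability in the penalty.

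The standard asymptotic theory cannot decide these matters. It keeps the model fixed while the sample grows, so the penalty drops out of the limit. The recent treatments of \cite{Welz2026} and \cite{Roy2026}, like that of \cite{Ghosh2015}, are also for a fixed model. \cite{AK2024} let the number of cells grow in proportion to the sample size, but their estimating equations are centered at the model and their cell probabilities are all of the same order. \cite{TK2017} use only the occupied cells, for computational reasons. In a table of $d$ categorical variables the cell probabilities range over many orders of magnitude, and most cells are empty at any realistic sample size. We know of no result giving the sample size that a penalized estimator needs in such a table.

We give such a result here, for all $\lambda<0$ and $0\le\alpha<1$. The model is log-linear and satisfies Assumptions (A1)--(A3) below. These cover the independence and Markov chain models with bounded parameters and a non-uniform true distribution $g$. For each penalty we find a critical value of $\log n$, exact up to $o(d)$. Above it the minimizer over a small fixed neighborhood of the truth is consistent, and below it no such minimizer is consistent, nor is the global one. Write $g_\sigma$ for the distribution proportional to $g^\sigma$. For the Hellinger distance, whose natural weight is $h=2$, Theorem \ref{THM:main} gives the following.
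\begin{center}
\begin{tabular}{ll}\hline
Penalty & Critical value of $\log n$\\\hline
constant $h\ge2$, $\beta=0$ & $-\sum g\log g$\\
constant $0\le h<2$, $\beta=0$ & $-\sum g_{3/2}\log g$\\
$h\propto\sqrt n$, $\beta=1/2$ & $\sum g_{3/2}\log(g_{3/2}/g)$\\\hline
\end{tabular}
\end{center}
Each line is smaller than the one before by an amount proportional to $d$. Thus the penalty, which is invisible in the classical limit, changes the required sample size by an exponential factor. We also identify the limit of the ordinary estimator in a range below its critical size (Theorem \ref{THM:temper}). We show that the last choice of $(h,\beta)$ is the only one of power form that works on the lowest interval of sample sizes (Theorem \ref{THM:unique}). Finally we show that, somewhat above its critical size, it tolerates diffuse contamination in any fixed proportion (Theorem \ref{THM:cont}).

Some of our tools are borrowed. The scaling $n=e^{Rd}$ and the analysis of a sum through its dominant level set come from the random energy model of \cite{Derrida1981}; \cite{BM2024} apply them to kernel density estimation. The last line of the table is the importance sampling threshold of \cite{CD2018} for the pair $(g_{3/2},g)$. The form of the penalty with two parameters is due to \cite{GB2017}. What is new is the determination of the thresholds, the effect of the constant penalties, and the choice of $h$ and $\beta$.

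The paper is arranged as follows. Section \ref{SEC:setup} describes the models and the estimators. Section \ref{SEC:msde} gives the basic lemmas and the limit of the ordinary estimator. The critical sample sizes are derived in Section \ref{SEC:main}. Section \ref{SEC:choice} deals with the choice of the penalty, and Section \ref{SEC:disc} contains some concluding remarks.

\section{The Minimum Penalized $S$-Divergence Estimators (MPSDE) under Large Log-Linear Models}
\label{SEC:setup}

Let $\chi$ be the finite set of cells, and consider the model
$$
f_\theta(x)\propto\exp\{\theta^TT(x)\},\qquad x\in\chi,\quad \theta\in\Theta=[-\rho,\rho]^p .
$$
The same formula defines $f_\theta$ outside $\Theta$. We observe $n$ independent draws from $g=f_{\theta^g}$. The objects $\chi,T,p,\theta^g,n$ depend on an index $d\to\infty$, while $\rho$ is fixed and $d^{-1}\log n\to R\in(0,\infty)$. We call $R$ the \emph{rate}. Errors are measured in the root mean square norm $\|v\|=(p^{-1}\sum v_j^2)^{1/2}$. Throughout the paper we assume the following, for some constant $K$.
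\begin{itemize}
\item[(A1)] $p\le Kd$, $\log|\chi|\le Kd$, and $|v^TT(x)|\le Kd\|v\|$ for all $v$ and $x$.
\item[(A2)] $K^{-1}d\|v\|^2\le{\rm Var}_\theta(v^TT)\le Kd\|v\|^2$ for all $v$ and all $\theta\in4\Theta$.
\item[(A3)] $\theta^g\in\frac12\Theta$, $\|\theta^g\|\ge1/K$, and $\Lambda(\sigma)=\lim d^{-1}\log\sum_xg^\sigma(x)$ exists for every $\sigma\ge0$.
\end{itemize}
For $d$ independent binary variables we have $T(x)=x$, and (A1)--(A2) are immediate. They also hold for binary Markov chains, where $T$ consists of the $x_j$ and $x_jx_{j+1}$. There the upper bound in (A2) follows from the exponential decay of correlations, and the lower bound from conditioning on the variables outside a set of separated edges. The limit in (A3) always exists along a subsequence. Under (A1) and (A2) the maximum likelihood estimator has error $O_p(n^{-1/2})$, so it is consistent at every rate.

The model family contains $g_\sigma=f_{\sigma\theta^g}\propto g^\sigma$. Suppose $\bar\sigma\theta^g\in4\Theta$ for all $d$, as is true for $\bar\sigma=8$. By (A2) and (A3), the second derivative of $d^{-1}\log\sum g^\sigma$ is then bounded above and away from zero on $[0,\bar\sigma]$. Hence $\Lambda$ is strongly convex there, with a Lipschitz derivative. On $(0,\bar\sigma)$ we define
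$$
U(\sigma)=-\Lambda'(\sigma),\qquad H(\sigma)=\Lambda(\sigma)+\sigma U(\sigma),\qquad D(\sigma)=U(\sigma)-H(\sigma).
$$
These are the limits, after division by $d$, of the cross entropy $-\sum g_\sigma\log g$, the entropy of $g_\sigma$, and the Kullback--Leibler divergence $\sum g_\sigma\log(g_\sigma/g)$. Both $U$ and $H$ are strictly decreasing, so $H>0$. Note that $U(1)=H(1)$ is the entropy of $g$ per variable.

Fix $0\le\alpha<1$ and $\lambda<0$, and put
\begin{gather*}
A=1+\lambda(1-\alpha),\qquad B=\alpha-\lambda(1-\alpha),\\
a=1+\alpha,\qquad b=\min(B,a),\qquad\bar b=\max(B,a)+1 .
\end{gather*}
Then $A+B=a$ and $\alpha<b\le a$. Let $r_n$ be the relative frequencies, $\Oc$ the set of occupied cells and $\Zc$ the set of empty cells. The penalized $S$-divergence of \cite{GB2017} is
\begin{equation}
PSD(r_n,f_\theta)=\sum_{\Oc}r_n^a\,k(f_\theta/r_n)+h\sum_{\Zc}f_\theta^{1+\beta},\qquad
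k(z)=\frac{z^a}{A}-\frac{a\,z^B}{AB}+\frac1B .
\label{EQ:psd}
\end{equation}
For $A=0$ one takes the limit $k(z)=z^a\log z-(z^a-1)/a$. The function $k$ is nonnegative, and decreases strictly on $[0,1]$ to $k(1)=0$. When $A>0$, the choice $\beta=\alpha$, $h=1/A$ gives the ordinary minimum $S$-divergence estimator (MSDE).

We distinguish three kinds of penalty, and attach a rate $R_c$ to each.
\begin{center}
\begin{tabular}{llll}\hline
Penalty & $\beta$ & $h$ & $R_c$\\\hline
heavy & $\alpha$ & constant; $Ah\ge1$ if $\alpha=0$, and $h>0$ if $\alpha>0$ & $U(1+\alpha)$\\
light & $\alpha$ & constant; $Ah<1$ if $\alpha=0$, and $h=0$ if $\alpha>0$ & $U(1+b)$\\
scaled & $b$ & $h_0n^{b-\alpha}$, with constant $h_0>0$ & $D(1+b)$\\\hline
\end{tabular}
\end{center}
The first two kinds exhaust the constant weights $h\ge0$ with $\beta=\alpha$. The natural weight is heavy. If $\alpha=0$ and $\lambda\le-1$, where the ordinary divergence is infinite, every constant weight is light. We also put $R_0=-\Lambda(1+b)/(1+b)$. Since $H(1+b)>0$,
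\begin{equation}
0<D(1+b)<R_0<U(1+b)<U(1+\alpha)\le U(1).
\label{EQ:order}
\end{equation}

For $0<\epsilon\le\infty$ let $\hat\theta_\epsilon$ be any minimizer of (\ref{EQ:psd}) over $\Theta_\epsilon=\{\theta\in\Theta:\|\theta-\theta^g\|\le\epsilon\}$. We call the MPSDE
\begin{itemize}
\item \emph{locally consistent} if $\|\hat\theta_\epsilon-\theta^g\|\to0$ in probability for some $\epsilon>0$;
\item \emph{globally consistent} if this holds for $\epsilon=\infty$;
\item \emph{inconsistent} if for every $\epsilon\le\infty$ there is $\epsilon'>0$ with $P(\|\hat\theta_\epsilon-\theta^g\|\le\epsilon')\to0$.
\end{itemize}

\section{The Ordinary Estimator in Sparse Tables}
\label{SEC:msde}

We first fix some notation. Write $N=nr_n(x)$, $t=ng(x)$ and $y=nf_\theta(x)$, suppressing the cell $x$. Unmarked sums run over $\chi$. The letters $c$ and $C$ denote positive constants that do not depend on $d$. We write $X\preceq Y$ if $X\le e^{o(d)}Y$ with a non-random $o(d)$, uniformly in $x$ and $\theta$. We write $X\doteq Y$ if $X\preceq Y$ and $Y\preceq X$. Statements about the sample are understood to hold with probability tending to one.

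Put $m(\sigma)=\Lambda(\sigma)+\sigma R$, so that $m'=R-U$ and $\sum t^\sigma\doteq e^{dm(\sigma)}$. By (A1),
\begin{equation}
|\log f_\theta(x)-\log f_{\theta'}(x)|\le2Kd\|\theta-\theta'\| .
\label{EQ:lip}
\end{equation}
Consequently, for $\tau$ in a bounded subset of $[0,\infty)$,
\begin{equation}
\|\theta-\tau\theta^g\|=o(1)\quad\Longrightarrow\quad y\doteq t^\tau e^{-d\kappa(\tau)},\qquad\kappa(\tau)=m(\tau)-m(1).
\label{EQ:temp}
\end{equation}

Minimizing (\ref{EQ:psd}) is the same as maximizing
$$
\Gamma(\theta)=\sum_{\Oc}N^a\phi(y/N)-\Pi(\theta),\qquad\phi=\frac1B-k,\qquad
\Pi(\theta)=h\,n^{\alpha-\beta}\sum_{\Zc}y^{1+\beta}.
$$
When $\alpha=\beta=0$ we use the identity $\sum_\Zc y=n-\sum_\Oc y$ to replace $\phi(z)$ by $\phi(z)+hz$ and $\Pi$ by zero. With this convention $\Pi=0$ for every light penalty. For the scaled penalty, $\Pi=h_0\sum_\Zc y^{1+b}$. Define
$$
W_j(\theta)=\sum_\Oc N^{a-j}y^j,\qquad G(\theta)=\sum_\Oc N^a\min(y/N,1)^b\le W_b(\theta).
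$$
For a heavy penalty with $\alpha=0$,
\begin{equation}
\Gamma=W_B/(AB)+(h-1/A)W_1 .
\label{EQ:heavy0}
\end{equation}
In every other case, inspection of $\phi$ for $A>0$, $A=0$ and $A<0$ gives
$$
C^{-1}z^b-Cz^{\bar b}\le\phi(z)\le C(1+|\log z|)\min(z,1)^b-C^{-1}z^a .
$$
Since $|\log(y/N)|\le Cd$ on $\Oc$, it follows that
\begin{equation}
C^{-1}W_b-CW_{\bar b}-\Pi\ \le\ \Gamma\ \le\ Cd\,G-C^{-1}\sum_\Oc y^a-\Pi .
\label{EQ:sand}
\end{equation}

We need three lemmas. A positive function $P$ on $\chi$ is said to have \emph{parameter} $\xi$ if $\log P-\xi^TT$ is constant.

\begin{lemma}\label{LEM:ineq}
(i) If $P$ and $Q$ have parameters $\xi,\xi'\in4\Theta$ and $0<\mu<1$, then
$$
\sum P^{1-\mu}Q^\mu\le\Big(\sum P\Big)^{1-\mu}\Big(\sum Q\Big)^\mu\exp\Big\{-\frac{\mu(1-\mu)}{2K}\,d\|\xi-\xi'\|^2\Big\}.
$$
(ii) Let $V$ have a parameter in $\Theta$, and let $PV^w$ have a parameter in $4\Theta$ for all $w\in[0,w_0]$, where $w_0\le1$. If $w$ minimizes $\sum PV^w$ over $[0,w_0]$, then $\sum PV^w\preceq\sum P\min(V,1)^{w_0}$.
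\end{lemma}
\begin{proof}
Part (i) is the strong convexity of $\xi\mapsto\log\sum e^{\xi^TT}$, which follows from (A2).

For (ii), let $\pi\propto PV^w$ and $\bar v=E_\pi\log V$. By minimality, $\bar v\le0$ if $w>0$, and $\bar v\ge0$ if $w<w_0$. We have $\min(V,1)^{w_0}/V^w=e^{-J(\log V)}$, where $J(v)=wv_++(w_0-w)v_-$. The function $J$ is $1$-Lipschitz and vanishes at $\bar v$. Jensen's inequality and (A2) give
$$
E_\pi e^{-J(\log V)}\ge\exp\{-E_\pi|\log V-\bar v|\}\ge e^{-C\sqrt d},
$$
which is the claim.
\end{proof}

Let $\chi_+=\{x:t>d^2\}$, and let $\chi_-$ be its complement.

\begin{lemma}\label{LEM:sample}
We have $|N/t-1|\le d^{-1/3}$ on $\chi_+$ and $N\le3d^2$ on $\chi_-$. Moreover, uniformly in $\theta\in\Theta$ and in the indicated ranges of $\ell$ and $s$, and for any fixed $j>\alpha$,
\begin{align}
G(\theta)&\preceq\sum t^\ell y^s+\max_\Oc\min(y,1)^b&&(0\le s\le b,\ \ a-s\le\ell\le1),\label{EQ:G}\\
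W_j(\theta)&\preceq\sum t^\ell y^j+\max_\Oc y^j&&(a-j\le\ell\le1),\label{EQ:W}\\
\sum y^a\min(t,1)&\preceq\sum_\Oc y^a+\max_{\chi_-}y^a .\label{EQ:L}
\end{align}
At a non-random $\theta$ the maximum in (\ref{EQ:W}) may be omitted. The bound (\ref{EQ:G}) remains true for a sample from any distribution $q$ on $\chi$, with $t=nq$.
\end{lemma}
\begin{proof}
The first assertion follows from Chernoff's bounds and $|\chi|\le e^{Kd}$.

The sets $E=\{x\in\chi_-:f_\theta(x)>v\}$ are cut out by half-spaces in $\mathbb R^p$. By the lemma of \cite{Sauer1972} there are at most $(|\chi|+1)^{p+1}\le e^{Cd^2}$ of them. Write $N(E)$ and $t(E)$ for the sums of $N$ and $t$ over $E$. By Chernoff's bounds, each of the inequalities
$$
t(E)/2-d^3\le N(E)\le2t(E)+d^3
$$
fails with probability at most $e^{-d^3}$. So they hold for all $E$ at once. Integrating over level sets gives, for every nondecreasing $F\ge0$,
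$$
\frac12\sum_{\chi_-}tF(y)-d^3\max_{\chi_-}F(y)\ \le\ \sum_{\chi_-}NF(y)\ \le\ 2\sum_{\chi_-}tF(y)+d^3\max_\Oc F(y).
$$
On $\chi_-$ we have $1\{N\ge1\}\doteq N\doteq N^a$, and $t\preceq t^\ell$ for $\ell\le1$. Taking $F(y)=\min(y,1)^b\le y^s$, then $F(y)=y^j$, then $F(y)=y^a$, we obtain the three bounds for the cells in $\chi_-$.

The cells in $\chi_+$ are all occupied, with $N\doteq t\ge1$. Their terms in $G$ are at most $N^{a-s}y^s\preceq t^\ell y^s$, and likewise for $W_j$. For a non-random $\theta$, Markov's inequality applied to $\sum_{\chi_-}Ny^j$ removes the maximum. No property of $g$ has been used.
\end{proof}

\begin{lemma}\label{LEM:shell}
For each $\sigma\in(0,\bar\sigma)$ there is a set $\Cc_\sigma$ with $|\Cc_\sigma|\doteq e^{dH(\sigma)}$, on which $t\doteq e^{d(R-U(\sigma))}$. If $D(\sigma)<R\le U(\sigma)$, then $|\Cc_\sigma\cap\Oc|\doteq e^{d(R-D(\sigma))}$.
\end{lemma}
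\begin{proof}
Let $\Cc_\sigma$ be the set on which $\log g$ is within $d^{2/3}$ of its mean under $g_\sigma$. By (A2) and Chebyshev's inequality, $g_\sigma(\Cc_\sigma)\to1$. On this set $g\doteq e^{-dU(\sigma)}$ and $g_\sigma\doteq e^{-dH(\sigma)}$, which proves the first assertion.

The count $N(\Cc_\sigma)$ is binomial with mean $\doteq e^{d(R-D(\sigma))}$. If $R>D(\sigma)$, it is therefore within a factor two of its mean. If also $R\le U(\sigma)$, Lemma \ref{LEM:sample} gives $N\preceq1$ in each cell of $\Cc_\sigma$.
\end{proof}

We can now say what the ordinary estimator estimates when the table is too sparse.

\begin{theorem}\label{THM:temper}
Assume (A1)--(A3). Let $\alpha=\beta=0$, $-1<\lambda<0$, $h=1/A$ and $-A\Lambda(1/A)<R<U(1)$. Let $\tau$ minimize $m$ over $[1,1/A]$, and suppose that $\tau\theta^g\in\Theta$ for all $d$. Then $\tau>1$, and $\|\hat\theta_\infty-\tau\theta^g\|\to0$ in probability.
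\end{theorem}
\begin{proof}
Since $m'(1)<0$, we have $\tau>1$ and $R\le U(\tau)$. Either $\tau=1/A$, or $R=U(\tau)$ and then $m(\tau)=H(\tau)$. In both cases $m(\tau)>0$ and $(1-A\tau)(R-U(\tau))=0$.

By (\ref{EQ:heavy0}) the estimator maximizes $W_B$. Use (\ref{EQ:W}) with $\ell=A\tau$, the bound $y\le n$, and Lemma \ref{LEM:ineq}(i) with $P=t^\tau$, $Q=y$ and $\mu=B$. This gives
$$
W_B(\theta)\preceq n^B\exp\{dAm(\tau)-cd\|\theta-\tau\theta^g\|^2\}+n^B .
$$
Next, $R-D(\tau)=m(\tau)+(\tau-1)(U(\tau)-R)>0$, so Lemma \ref{LEM:shell} applies. At $\theta=\tau\theta^g$ we have $y\doteq ne^{-dH(\tau)}$ on $\Cc_\tau$. Hence
$$
W_B(\tau\theta^g)\succeq n^B\exp\{d(R-D(\tau)-BH(\tau))\}.
$$
The last exponent is $d$ times $Am(\tau)+(1-A\tau)(R-U(\tau))=Am(\tau)>0$. Comparing the two bounds proves the theorem.
\end{proof}

For the Hellinger distance $1/A=2$, and the condition $\tau\theta^g\in\Theta$ follows from (A3). As $R$ decreases from $U(1)$ to $U(2)$, the factor $\tau$ rises from one to two. For $-\Lambda(2)/2<R\le U(2)$ the estimator doubles the vector of main effects and interactions.

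\section{The Critical Sample Size of the MPSDE}
\label{SEC:main}

In view of Theorem \ref{THM:temper}, the task of a penalty is to stop a drift towards distributions that are more concentrated than $g$. A light penalty does this through the term $-C^{-1}\sum_\Oc y^a$ in (\ref{EQ:sand}), which is absent from (\ref{EQ:heavy0}). We prove two lemmas before stating the main result. Let $\sigma^*$ minimize $m$ over $[a,1+b]$, and put $\Omega=e^{dm(\sigma^*)}$.

\begin{lemma}\label{LEM:bench}
Suppose $R>R_c$, and either $\alpha>0$ or $R\le U(1)$. Then $\max_{\Theta_\epsilon}\Gamma\succeq\Omega$ for every $\epsilon>0$.
\end{lemma}
\begin{proof}
The hypotheses exclude heavy penalties with $\alpha=0$, so (\ref{EQ:sand}) applies. We evaluate $\Gamma$ at $\tau\theta^g$, where $\tau=1-\delta$ and $\delta>0$ is small and fixed. By (\ref{EQ:temp}), $y/t\doteq e^{-d\zeta}$ on $\Cc_{\sigma^*}$, where
$$
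\zeta=\delta(R-U(\sigma^*))+\kappa(\tau)=\gamma\delta+O(\delta^2),\qquad\gamma=U(1)-U(\sigma^*).
$$
We claim that
\begin{equation}
W_b\succeq\Omega e^{-db\zeta}.
\label{EQ:gain}
\end{equation}
Note that $|\Cc_{\sigma^*}|\,t^{\sigma^*}\doteq\Omega$ for the value of $t$ on $\Cc_{\sigma^*}$. If $R>U(\sigma^*)$, then $\sigma^*=a$ and $N\doteq t$ on $\Cc_{\sigma^*}$, and (\ref{EQ:gain}) follows. If $R\le U(\sigma^*)$, then either $t\doteq1$ on $\Cc_{\sigma^*}$, or $\sigma^*=1+b$ and the penalty is scaled. In both cases $R>D(\sigma^*)$. Lemma \ref{LEM:shell} then gives $W_b\succeq|\Cc_{\sigma^*}|\,t^{1+b}e^{-db\zeta}$, which is again (\ref{EQ:gain}).

For the negative terms in (\ref{EQ:sand}) we use only that $N\succeq t$ on $\chi_+$, so that $\Zc\subset\chi_-$. This gives
\begin{equation}
W_{\bar b}\preceq\sum t^\ell y^{\bar b}\quad(a-\bar b\le\ell\le0),\qquad\sum_\Zc y^j\preceq\sum t^\ell y^j\quad(\ell\le0).
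\label{EQ:loss}
\end{equation}
Suppose first that $\sigma^*>1$, so that $\gamma>0$. For $j\in\{\bar b,1+b\}$ take $\ell=\sigma^*-j$. By (\ref{EQ:temp}),
$$
\sum t^{\sigma^*-j}y^j\doteq\exp\big[d\{m(\sigma^*-j\delta)-j\kappa(\tau)\}\big]=\Omega\exp\big[-d\{j\gamma\delta+O(\delta^2)\}\big].
$$
As $j>b$, this is exponentially smaller than (\ref{EQ:gain}) when $\delta$ is small. This disposes of $W_{\bar b}$ and of the scaled penalty. For a heavy penalty we have $\sigma^*=a$ and $m'(a)>0$. Taking $j=a$ and a small fixed $\ell<0$ in (\ref{EQ:loss}) gives $\Pi\le\Omega e^{-cd}$, with $c$ independent of small $\delta$.

If $\sigma^*=1$, then $\alpha=0$, $R=U(1)$ and $\zeta=\kappa(\tau)>0$. Now take $\ell=1-j\tau$. This gives $\sum t^\ell y^j\doteq\Omega e^{-dj\zeta}$, which is again negligible.

In all cases $\Gamma(\tau\theta^g)\succeq\Omega e^{-db\zeta}$, and $\zeta\to0$ as $\delta\to0$.
\end{proof}

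\begin{lemma}\label{LEM:imb}
Let $R<U(1)$.

(i) For $\alpha<j\le a$ there is $c>0$ such that $W_j((1+\delta)\theta^g)\ge e^{c\delta d}W_j(\theta^g)$ for each sufficiently small $\delta>0$.

(ii) Suppose that (\ref{EQ:sand}) holds with $\Pi(\theta)=\varrho\sum_\Zc y^\sigma$, where $\sigma>1$ is fixed and $\varrho\ge0$ may depend on $d$. The MPSDE is inconsistent if, at $\theta=\theta^g$, either
\begin{equation}
W_{\bar b}+\Pi\le e^{-cd}W_b,
\label{EQ:I}
\end{equation}
or
\begin{equation}
W_b+W_{\bar b}\le e^{-cd}\,\Pi\quad\mbox{and}\quad\sum_\Zc t^\sigma\ge\frac12\sum t^\sigma .
\label{EQ:II}
\end{equation}
\end{lemma}
\begin{proof}
(i) Choose $\sigma_1\in(1,1+j)$ so close to one that $D(\sigma_1)<R<U(\sigma_1)$. By Lemma \ref{LEM:shell},
$$
W_j(\theta^g)\succeq\exp\big[d\{R-D(\sigma_1)+j(R-U(\sigma_1))\}\big].
$$
We have
$$
D(\sigma_1)=\int_1^{\sigma_1}\{U(v)-U(\sigma_1)\}\,dv<j\{U(1)-U(\sigma_1)\}.
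$$
So the rate in this lower bound exceeds $R+j(R-U(1))$. Since $N^{a-j}\le N$, the cells with $\log t\le d(R-U(1)+c_1)$ contribute at most $ne^{dj(R-U(1)+c_1)}$ to $W_j(\theta^g)$. For small $c_1>0$ this is less than half of the total. On the remaining cells, (\ref{EQ:temp}) shows that $y/t\succeq\exp[d\{c_1\delta+O(\delta^2)\}]$ at $\theta=(1+\delta)\theta^g$. This proves (i).

(ii) By (\ref{EQ:lip}), moving $\theta$ through a distance $\eta$ changes each of $W_b$, $W_{\bar b}$ and $\Pi$ by a factor of at most $e^{C\eta d}$. Let $\delta$ and $\epsilon'$ be small. Under (\ref{EQ:I}), part (i) and (\ref{EQ:sand}) give
$$
\Gamma((1+\delta)\theta^g)\succeq e^{c\delta d}W_b(\theta^g),\qquad\max_{\Theta_{\epsilon'}}\Gamma\preceq e^{C\epsilon'd}W_b(\theta^g).
$$
Under (\ref{EQ:II}), fix $\sigma_0\in(1,\min(\sigma,2))$ and let $\tau=1-\delta$. Convexity gives $\Lambda(\sigma\tau)\le\Lambda(\sigma)+\sigma\delta U(\sigma_0)$ and $\Lambda(\tau)\ge\delta U(1)$. Hence at $\tau\theta^g$ we have $\sum y^\sigma\preceq e^{-c\delta d}\sum t^\sigma$. Therefore
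$$
\Gamma(\tau\theta^g)\ge-e^{-c\delta d/2}\,\Pi(\theta^g),\qquad\max_{\Theta_{\epsilon'}}\Gamma\le-\tfrac12e^{-C\epsilon'd}\,\Pi(\theta^g).
$$
In either case, first choose $\delta$ so small that $(1\pm\delta)\theta^g\in\Theta_\epsilon$. Then choose $\epsilon'$ much smaller than $\delta$. No point of $\Theta_{\epsilon'}$ can maximize $\Gamma$ over $\Theta_\epsilon$.
\end{proof}

\begin{theorem}\label{THM:main}
Assume (A1)--(A3), $\lambda<0$ and $0\le\alpha<1$. Let $R_c$ equal $U(1+\alpha)$ for a heavy penalty, $U(1+b)$ for a light penalty and $D(1+b)$ for the scaled penalty. The MPSDE is locally consistent if $R>R_c$ and inconsistent if $R<R_c$. It is globally consistent
\begin{itemize}
\item[(a)] for a heavy penalty, whenever $R>R_c$;
\item[(b)] for a light penalty with $\alpha=0$, whenever $R>R_1$, for some $R_1<U(1)$;
\item[(c)] for the scaled penalty, whenever $R>R_0$.
\end{itemize}
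\end{theorem}
\begin{proof}
Both halves use the function $\Xi(v)=m(1+bv)-v\,m(1+b)$. It satisfies
\begin{equation}
\Xi(1)=0,\qquad\Xi'(1)=D(1+b)-R .
\label{EQ:Xi}
\end{equation}

\noindent\textit{Consistency when $\alpha=0$ and $R>U(1)$:}
For small $w>0$,
$$
g(\chi_-)\le\sum g\,(d^2/t)^w\doteq e^{d\{m(1-w)-m(1)\}}
$$
is exponentially small. By Markov's inequality so is $r_n(\chi_-)$. For each of the three penalties, the cells of $\chi_-$ contribute at most $d^C\{g(\chi_-)+r_n(\chi_-)\}$ to $PSD(r_n,g)$. On $\chi_+$ we have $r_n/g\to1$ uniformly. Thus $PSD(r_n,g)\to0$ and $\sum|r_n-g|\to0$.

At the global minimizer $\theta$ it follows that $\sum_\Oc r_nk(f_\theta/r_n)\to0$. For every $\delta\in(0,1)$,
$$
\frac12\sum|r_n-f_\theta|=\sum_\Oc(r_n-f_\theta)_+\le\delta+\frac1{k(1-\delta)}\sum_\Oc r_nk(f_\theta/r_n).
$$
Hence $\sum|f_\theta-g|\to0$. Lemma \ref{LEM:ineq}(i) with $\mu=1/2$ now gives $\|\theta-\theta^g\|\to0$.

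\medskip
\noindent\textit{Consistency in the remaining cases:}
Let $R>R_c$ and $\theta=\hat\theta_\epsilon$. We take $\epsilon=\infty$ in cases (a) and (c), and a small $\epsilon$ otherwise. Lemma \ref{LEM:bench} and (\ref{EQ:sand}) give
\begin{equation}
\Omega\preceq G,\qquad\sum_\Oc y^a+\Pi\preceq G .
\label{EQ:two}
\end{equation}

We first show that the maximum in (\ref{EQ:G}) is at most $e^{-cd}\Omega$. If $R>R_0$, this holds because $m(\sigma^*)>0$. Indeed $m(1+b)>0$ by the definition of $R_0$, and if $\sigma^*<1+b$ then $R\ge U(\sigma^*)$ and $m(\sigma^*)\ge H(\sigma^*)$. If $R\le R_0$, then by (\ref{EQ:order}) the penalty is scaled and $\sigma^*=1+b$. By (\ref{EQ:Xi}) there is $v>1$ with $\Xi(v)<0$, and for small $c$
$$
P\Big(\max_\Oc t^b>e^{-2cd}\Omega\Big)\le\sum t\,\big(t^be^{2cd}/\Omega\big)^v\doteq e^{d\{\Xi(v)+2cv\}}\to0 .
$$
Together with (\ref{EQ:lip}), this gives the claim for small $\epsilon$. Thus in all cases
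\begin{equation}
G\preceq\sum t^\ell y^s\qquad(0\le s\le b,\ \ a-s\le\ell\le1).
\label{EQ:G2}
\end{equation}

Next we find a function $Q=t^wy^\nu$, with $0\le w\le1$ and $a\le\nu\le1+b$, and a constant $\mu\in(0,1)$, such that
\begin{equation}
\sum Q\preceq G,\qquad s:=\mu\nu\le b,\qquad\ell:=(1-\mu)\sigma^*+\mu w\le1 .
\label{EQ:Q}
\end{equation}
The remaining condition $\ell+s\ge a$ of (\ref{EQ:G2}) is then automatic.
\begin{itemize}
\item \emph{Heavy penalty.} Here $\alpha>0$, $h>0$ and $\sigma^*=a$, and (\ref{EQ:two}) gives $\sum y^a\preceq G$. Take $w=0$, $\nu=a$ and $\mu=(\alpha+b)/(2a)$.

\item \emph{Scaled penalty.} Every cell is either occupied or empty, so (\ref{EQ:two}) gives $\sum\min(y^a,y^{1+b})\preceq G$. Take $w=0$, and let $\nu$ minimize $\sum y^\nu$ over $[a,1+b]$. Lemma \ref{LEM:ineq}(ii), with $P=y^a$, $V=y$ and $w_0=b-\alpha$, gives $\sum Q\preceq G$. Take $\mu=b/(1+b)$.

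\item \emph{Light penalty.} By (\ref{EQ:lip}), $\max_{\chi_-}y^a\le\Omega$ when $\epsilon$ is small. So (\ref{EQ:L}) and (\ref{EQ:two}) give $\sum y^a\min(t,1)\preceq G$. Take $\nu=a$, and let $w$ minimize $\sum t^wy^a$ over $[0,1]$. Lemma \ref{LEM:ineq}(ii) gives $\sum Q\preceq G$.

Since $R>U(1+b)$, we have $\sigma^*<1+b$, and $\sigma^*$ minimizes $m$ over all of $[a,a+1]$. By (\ref{EQ:lip}), the function $w'\mapsto d^{-1}\log\sum t^{w'}y^a$ is uniformly within $C\epsilon+o(1)$ of the strongly convex function $m(a+w')$. Therefore $|a+w-\sigma^*|\le C\sqrt\epsilon+o(1)$. Take $\mu=(\sigma^*-1+b)/(2a)$. Then $s<b$, and
$$
\ell=1-\tfrac12(1+b-\sigma^*)+\mu(a+w-\sigma^*)\le1
$$
when $\epsilon$ is small.
\end{itemize}

Put $P=t^{\sigma^*}$. Then $P^{1-\mu}Q^\mu=t^\ell y^s$, and (\ref{EQ:G2}) and Lemma \ref{LEM:ineq}(i) yield
\begin{equation}
G\preceq\Omega^{1-\mu}\Big(\sum Q\Big)^\mu\exp\big\{-cd\|\nu\theta+w\theta^g-\sigma^*\theta^g\|^2\big\}.
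\label{EQ:holder}
\end{equation}
But $\Omega\preceq G$ and $\sum Q\preceq G$. So the norm in (\ref{EQ:holder}) is $o(1)$, and $\sum Q\doteq G\doteq\Omega$. In other words,
$$
\|\theta-\tau\theta^g\|=o(1),\qquad\tau=(\sigma^*-w)/\nu\in[0,\sigma^*].
$$
By (\ref{EQ:temp}), $Q\doteq t^{\sigma^*}e^{-d\nu\kappa(\tau)}$. Since $\sum Q\doteq\Omega$, we get $\kappa(\tau)=m(\tau)-m(1)=o(1)$, and hence $y\doteq t^\tau$.

It remains to prove that $\tau\to1$. If $R\le U(a)$, then $m$ is strictly decreasing on $[0,\sigma^*]$, and this interval contains both $\tau$ and $1$. So $\tau\to1$.

If $R>U(a)$, then $\sigma^*=a$, $m'(a)>0$ and $\tau\le1$. For a heavy penalty $\tau=1$. For the other two, suppose that $\tau\le1-c$ for infinitely many $d$. Then $w$ (light) or $\nu$ (scaled) stays away from the left end of its range. Lowering it by a small fixed amount would replace $\sum Q\doteq e^{dm(a)}$ by a sum $\doteq e^{dm(a')}$, with $a'$ slightly below $a$ and bounded away from it. That sum is exponentially smaller, which contradicts the choice of $w$ or $\nu$ as a minimizer. This proves local consistency, and also (a) and (c).

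For (b) it remains to consider $R\le U(1)$. For all such $R$ with $\sigma^*\le1+b/2$ we have $m(\sigma^*)=H(\sigma^*)\ge H(1+b)$, so a single $\epsilon$ serves in the argument above. The bounds (\ref{EQ:two}) and (\ref{EQ:G2}) also hold at the global maximizer. Take $s=b/2$ and $\ell=1-s$, and apply Lemma \ref{LEM:ineq}(i). This gives
$$
\|\hat\theta_\infty-\theta^g\|^2\le C\{m(1)-m(\sigma^*)\}+o(1)\le C\{U(1)-R\}+o(1),
$$
with $C$ independent of $R$. For $R$ close to $U(1)$ the global maximizer therefore lies in $\Theta_\epsilon$, and so it is consistent.

\medskip
\noindent\textit{Inconsistency:}
Let $R<R_c$. For a heavy penalty with $\alpha=0$, (\ref{EQ:heavy0}) and Lemma \ref{LEM:imb}(i) give $\Gamma((1+\delta)\theta^g)\ge e^{c\delta d}\Gamma(\theta^g)$. On the other hand $\Gamma\le e^{C\epsilon'd}\Gamma(\theta^g)$ on $\Theta_{\epsilon'}$. Taking $\epsilon'$ much smaller than $\delta$ settles this case.

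In the other cases we verify (\ref{EQ:I}) or (\ref{EQ:II}), with all quantities evaluated at $\theta^g$. If $R<R_0$, then $m(1+b)<0$, and hence
\begin{equation}
\max_\chi t\le e^{-cd},\qquad W_{\bar b}+\sum_\Oc t^{1+b}\le2e^{-cd}W_b .
\label{EQ:allsparse}
\end{equation}
\begin{itemize}
\item \emph{Heavy penalty, $\alpha>0$.} Since $m'(a)<0$, there is $w\in(0,b-\alpha]$ with $m(a+w)<m(a)$. By (\ref{EQ:W}) with $\ell=a+w-j$, we have $W_j\preceq e^{dm(a+w)}$ for $j=b,a,\bar b$. As $W_a=\sum_\Oc t^a$, this gives (\ref{EQ:II}) with $\sigma=a$.

\item \emph{Light penalty.} Here $\Pi=0$. If $R<R_0$, then (\ref{EQ:allsparse}) gives (\ref{EQ:I}). If $R_0\le R<U(1+b)$, then $W_b\succeq e^{dm(1+b)}$ by Lemma \ref{LEM:shell}. Also $W_{\bar b}\preceq e^{dm(1+b+w)}$ for small $w>0$, by (\ref{EQ:W}). Since $m'(1+b)<0$, (\ref{EQ:I}) holds again.

\item \emph{Scaled penalty.} By (\ref{EQ:Xi}) there is $v\in(0,1)$ with $\Xi(v)<0$. Since $z\mapsto z^v$ is subadditive and $N^{v(a-b)}\le N$ on $\Oc$, we have $E\,W_b^v\le\sum t^{1+bv}$. Markov's inequality gives $W_b\preceq\exp[d\{m(1+b)+\Xi(v)/v\}]$. With (\ref{EQ:allsparse}), this proves (\ref{EQ:II}) for $\sigma=1+b$.
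\end{itemize}
The proof is complete.
\end{proof}

\section{Choice of the Penalty Parameters $h$ and $\beta$}
\label{SEC:choice}

Theorem \ref{THM:main} suggests the choice
\begin{equation}
\beta=\min(B,1+\alpha),\qquad h=h_0\,n^{\beta-\alpha},
\label{EQ:choice}
\end{equation}
which depends on neither the model nor the true parameter. Among penalties of power form, this choice is forced.

\begin{theorem}\label{THM:unique}
Under the assumptions of Theorem \ref{THM:main}, let $\beta>0$ and $h=h_0n^\eta$, with $h_0>0$ and $\eta\in\mathbb R$. Unless $(\beta,\eta)=(b,b-\alpha)$, the MPSDE is inconsistent at every rate in the interval $(D(1+b),R_0)$, with at most one exception.
\end{theorem}
\begin{proof}
For such $R$, (\ref{EQ:allsparse}) holds. Also $W_b(\theta^g)\doteq e^{dm(1+b)}$, by Lemma \ref{LEM:shell} and (\ref{EQ:W}). Each cell is occupied with probability at most $e^{-cd}$, so Markov's inequality gives $\sum_\Zc t^{1+\beta}\ge\frac12\sum t^{1+\beta}$. The exponential rates of $\Pi(\theta^g)$ and $W_b(\theta^g)$ are therefore
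$$
\Lambda(1+\beta)+(\eta+a)R\qquad\mbox{and}\qquad\Lambda(1+b)+(1+b)R .
$$
If they differ, then (\ref{EQ:I}) or (\ref{EQ:II}) holds, and the estimator is inconsistent. If they agree at two values of $R$, then $\eta=b-\alpha$ and $\Lambda(1+\beta)=\Lambda(1+b)$. Since $\max g$ is exponentially small, $\Lambda$ is strictly decreasing. Hence $\beta=b$.
\end{proof}

The next result shows that the estimator keeps a useful form of robustness at these small sample sizes.

\begin{theorem}\label{THM:cont}
Under the assumptions of Theorem \ref{THM:main}, use the penalty (\ref{EQ:choice}) and let $R>R_0$. Fix $\varepsilon\in[0,1)$. Suppose that $\lceil(1-\varepsilon)n\rceil$ observations are drawn independently from $g$. Suppose the rest are drawn independently from a distribution $q$ on $\chi$ such that, for some $c>0$,
\begin{equation}
\sum q^{\sigma^*}\le e^{-cd}\sum g^{\sigma^*}.
\label{EQ:diffuse}
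\end{equation}
Then the MPSDE is globally consistent for $\theta^g$.
\end{theorem}
\begin{proof}
Condition (\ref{EQ:diffuse}) forces $\sigma^*>1$. The proof of Lemma \ref{LEM:bench} uses only lower bounds on the counts, and the clean observations supply these up to constant factors. Hence (\ref{EQ:two}) holds at the global maximizer. As before, $\sum y^\nu\preceq G$ for the exponent $\nu$ chosen for the scaled penalty.

The function $N\mapsto\min(N^{a-b}y^b,N^a)$ is nondecreasing, and grows by a factor of at most $2^a$ when $N$ is doubled. Therefore $G\le2^a(G_1+G_2)$, where $G_1$ and $G_2$ are computed from the clean counts and the contaminating counts. Apply (\ref{EQ:G}) to $G_2$, with $\ell$ and $s$ as in (\ref{EQ:Q}). H\"older's inequality and (\ref{EQ:diffuse}) give
$$
G_2\preceq\Big(\sum(nq)^{\sigma^*}\Big)^{1-\mu}\Big(\sum y^\nu\Big)^\mu+1\preceq e^{-c(1-\mu)d}G+1 .
$$
Since $G\succeq\Omega$ is exponentially large, we conclude that $G\preceq G_1$. So (\ref{EQ:G2}) holds, and the rest of the consistency proof is unchanged.
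\end{proof}

Condition (\ref{EQ:diffuse}) says that $q$ has a larger R\'enyi entropy of order $\sigma^*$, per variable, than $g$. We have $\sigma^*>1$ exactly when $\alpha>0$ or $R<U(1)$. In that case the uniform distribution satisfies the condition, by the strict convexity of $\Lambda$. This covers purely random responses to a questionnaire. Some condition of this kind is needed. If $q$ belongs to the model and the hypotheses hold with $g$ and $q$ interchanged, the same theorem shows that the estimator follows $q$ for every $\varepsilon>0$.

As an illustration, consider the independence model when each of $d$ binary variables equals one with probability $0.1$. Then $\Lambda(\sigma)=\log(0.1^\sigma+0.9^\sigma)$, and Table \ref{TAB:rates} lists the resulting rates.

\begin{table}[h]
\centering
\caption{Critical rates in the independence model with success probability $0.1$. The last column is the sufficient rate for global consistency with the scaled penalty.}
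\label{TAB:rates}
\begin{tabular}{rr|c|ccc|c}\hline
$\alpha$&$\lambda$&$b$&heavy&light&scaled&$R_0$\\\hline
0&$-0.25$&0.25&0.325&0.238&0.010&0.056\\
0&$-0.5$&0.5&0.325&0.184&0.030&0.081\\
0&$\le-1$&1&--&0.132&0.066&0.099\\
0.25&$-0.5$&0.625&0.238&0.166&0.040&0.088\\\hline
\end{tabular}
\end{table}

For the Hellinger distance and $d=100$, the values of $e^{dR_c}$ are about $10^{14}$ with the natural weight and $10^8$ with a light one, while $e^{dR_0}$ is about $3\times10^3$. These figures ignore the factors $e^{o(d)}$ and indicate only the scale of the effect. For rates between about $0.10$ and $0.13$, Theorem \ref{THM:temper} says that the ordinary estimates of the success probabilities approach $1/82$ instead of $1/10$.

The constant $h_0$ does not affect any of our theorems. A heuristic choice is available when $A>0$. If $t$ and $y$ are small, the expected contribution of a cell to $\Gamma$ is approximately $\frac{a}{AB}ty^B-h_0y^{1+B}$. This is largest at $y=t$ when $h_0=a/\{A(1+B)\}$, and it is then the density power divergence criterion of \cite{Basu1998} with parameter $B$. For the Hellinger distance the resulting penalty is $\frac43\sqrt n\sum_\Zc f_\theta^{3/2}$.

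\section{Conclusions and Discussions}
\label{SEC:disc}

In a fixed finite table all cells are eventually occupied, and the penalty has no effect on the limit. In a large table it decides whether the estimator is consistent at all. Under (A1)--(A3), with $\lambda<0$ and $0\le\alpha<1$, our findings are as follows.
\begin{itemize}
\item For the power divergences with $-1<\lambda<0$, the natural weight $1/A$ lies exactly on a boundary. At or above it the critical rate is the entropy. Every smaller constant weight gives one and the same lower rate. This agrees qualitatively with the simulations of \cite{GB2017}, where reducing $h$ mattered much more than its precise value.
\item For $\alpha>0$, all positive constant weights have the same critical rate. A gain requires $h=0$ or a penalty of a different form.
\item The parameter $\beta$ has a definite role. The choice (\ref{EQ:choice}) improves on every constant penalty with $\beta=\alpha$ by an exponential factor. It coincides with the ordinary estimator whenever no cell is empty.
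\end{itemize}

The results have limits. The thresholds are exact only to the first exponential order. For light and scaled penalties they are exact for local consistency, and we have proved global consistency only on the smaller ranges in Theorem \ref{THM:main}(b) and (c). Our proofs also use the fact that the model contains the powers $g_\sigma$, which is not true of products of Poisson distributions. The exact global thresholds, and the extension to such models, remain open.

\begin{thebibliography}{99}

\bibitem[Algeri and Khmaladze(2024)]{AK2024}
Algeri, S. and Khmaladze, E.~V. (2024). On the statistical analysis of grouped data: when Pearson $\chi^2$ and other divisible statistics are not goodness-of-fit tests. arXiv:2406.09195.

\bibitem[Basu and Basu(1998)]{BB1998}
Basu, A. and Basu, S. (1998). Penalized minimum disparity methods for multinomial models. \emph{Statistica Sinica}, 8, 841--860.

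\bibitem[Basu et~al.(1998)]{Basu1998}
Basu, A., Harris, I.~R., Hjort, N.~L. and Jones, M.~C. (1998). Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika}, 85, 549--559.

\bibitem[Basu et~al.(2011)]{Basu2011}
Basu, A., Shioya, H. and Park, C. (2011). \emph{Statistical Inference: The Minimum Distance Approach}. Chapman \& Hall/CRC.

\bibitem[Biroli and M\'ezard(2024)]{BM2024}
Biroli, G. and M\'ezard, M. (2024). Kernel density estimators in large dimensions. arXiv:2408.05807.

\bibitem[Chatterjee and Diaconis(2018)]{CD2018}
Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. \emph{Annals of Applied Probability}, 28, 1099--1135.

\bibitem[Cressie and Read(1984)]{CR1984}
Cressie, N. and Read, T.~R.~C. (1984). Multinomial goodness-of-fit tests. \emph{Journal of the Royal Statistical Society B}, 46, 440--464.

\bibitem[Derrida(1981)]{Derrida1981}
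Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. \emph{Physical Review B}, 24, 2613--2626.

\bibitem[Ghosh(2015)]{Ghosh2015}
Ghosh, A. (2015). Asymptotic properties of minimum $S$-divergence estimator for discrete models. \emph{Sankhya A}, 77, 380--407.

\bibitem[Ghosh and Basu(2017)]{GB2017}
Ghosh, A. and Basu, A. (2017). Improvements in the small sample efficiency of the minimum $S$-divergence estimators under discrete models. arXiv:1702.03557.

\bibitem[Ghosh et~al.(2017)]{GhoshEtAl2017}
Ghosh, A., Harris, I.~R., Maji, A., Basu, A. and Pardo, L. (2017). A generalized divergence for statistical inference. \emph{Bernoulli}, 23, 2746--2783.

\bibitem[Harris and Basu(1994)]{HB1994}
Harris, I.~R. and Basu, A. (1994). Hellinger distance as a penalized log likelihood. \emph{Communications in Statistics: Simulation and Computation}, 23, 1097--1113.

\bibitem[Lindsay(1994)]{Lindsay1994}
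Lindsay, B.~G. (1994). Efficiency versus robustness: the case for minimum Hellinger distance and related methods. \emph{Annals of Statistics}, 22, 1081--1114.

\bibitem[Mandal et~al.(2010)]{Mandal2010}
Mandal, A., Basu, A. and Pardo, L. (2010). Minimum disparity inference and the empty cell penalty: asymptotic results. \emph{Sankhya A}, 72, 376--406.

\bibitem[Roy et~al.(2026)]{Roy2026}
Roy, S., Basu, S., Ghosh, A. and Basu, A. (2026). Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators. arXiv:2607.04343.

\bibitem[Sauer(1972)]{Sauer1972}
Sauer, N. (1972). On the density of families of sets. \emph{Journal of Combinatorial Theory A}, 13, 145--147.

\bibitem[Simpson(1987)]{Simpson1987}
Simpson, D.~G. (1987). Minimum Hellinger distance estimation for the analysis of count data. \emph{Journal of the American Statistical Association}, 82, 802--807.

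\bibitem[Takenouchi and Kanamori(2017)]{TK2017}
Takenouchi, T. and Kanamori, T. (2017). Statistical inference with unnormalized discrete models and localized homogeneous divergences. \emph{Journal of Machine Learning Research}, 18(56), 1--26.

\bibitem[Welz(2026)]{Welz2026}
Welz, M. (2026). Robust estimation and inference with categorical data. arXiv:2403.11954, version of September 2026.

\end{thebibliography}

\end{document}
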